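\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of decorrelation by recurrent inhibition\\ in large linear random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shared input correlates neurons, and inhibitory feedback can cancel most of that correlation. Bernacchia and Wang quantified the cancellation in a linear network with $K$ random connections per neuron. With inhibition and heterogeneous shared input of fixed strength, the ratio of mean covariance to mean variance is of order $K^{-1/2}$ at zero lag, and is $O(K^{-1})$ after integration in time. Their derivation uses a diagrammatic expansion and an analytic continuation whose error is assumed to be small. We give a short, self-contained proof of their formulas. An exact identity removes the mean inhibition, a geometric series accounts for the disorder, and Cramer's rule bounds the tail of that series. The formulas hold in probability as the number $N$ of neurons grows, provided that the spread $\lambda$ of the recurrent connections stays bounded away from the instability at $\lambda=1$. One argument covers the Gaussian network and the sparse network with any $1\le K\le N$, and also proves their stability.
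\end{abstract}

\section{Introduction}

Nearby cortical neurons have many inputs in common, yet the correlations recorded between them are often weak \cite{ecker,cohen}. Network models attribute this to inhibition, which follows the common fluctuations and cancels them \cite{renart,tetzlaff}. Bernacchia and Wang \cite{bw} obtained explicit formulas for the effect in a linear network with random connections. They calculated the mean activity, its spatial and temporal variances, and the mean covariance and correlation, both instantaneous and integrated in time.

The calculation has two difficulties. The mean inhibition is of order $\sqrt K$, so power series in the connectivity matrix need not converge. Moreover, the matrix is not normal, so its eigenvalues do not determine the response. In \cite{bw} the series are summed by diagrams, for Gaussian connections with a weak mean. The sums are then continued to strong inhibition, assuming that the discarded terms remain small. The formulas for the sparse network are supported by simulations.

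Other studies provide alternative tools. Ahmadian, Fumarola and Miller \cite{afm} derived the power spectrum for a general mean connectivity, using the non-crossing approximation for complex Gaussian disorder. Erd\H{o}s, Kr\"uger and Renfrew \cite{ekr} rigorously computed the autocorrelation of networks with zero-mean connections, using the matrix Dyson equation. Tao \cite{tao} located the eigenvalues of dense matrices with a large mean by treating the mean as a rank-one perturbation. His argument rests on bounds for the operator norms of matrix powers \cite{baiyin}. Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{bcg} bounded the spectral radius without such norms. They used the orthogonality of the terms of a determinant, as in \cite{bz}, together with a central limit theorem for traces. Their method has been extended to sparse matrices \cite{coste} and to unequal variances \cite{hl}.

Here we prove the formulas of \cite{bw} without using any theorem of random matrix theory. We take the frequency-domain view of feedback from \cite{tetzlaff,afm}, the rank-one reduction from \cite{tao}, and the determinant from \cite{bcg}. We also use the standard fact that different powers of a centered random matrix are nearly orthogonal (see \cite{schuessler} for its use in neural networks), and we include its proof. The step that we add is to apply the determinant estimate to the cofactors too. With the Schwarz lemma, this bounds all powers at once, in just the norms that the correlations require. We need neither operator norms nor a central limit theorem, and sparse networks take no extra work.

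\section*{Methods}

We use the linear model of \cite{bw}, with time measured in units of the neuronal time constant:
\begin{equation}\label{model}
\frac{d\bx}{dt}=(G-I)\bx+G_{ext}\,\bx_{ext}(t).
\end{equation}
The vector $\bx$ has $N$ components. The $N_{ext}$ components of $\bx_{ext}$ are independent white noises with fixed mean $\mu$ and intensity $\sigma^2>0$. All entries of $G$ and $G_{ext}$ are independent, with
\[
\E G_{ij}=-\frac{g\sqrt K}{N},\quad \operatorname{Var}G_{ij}=\frac{\lambda^2}{N},\qquad
\E G^{ext}_{ij}=\frac{g_{ext}\sqrt{K_{ext}}}{N_{ext}},\quad \operatorname{Var}G^{ext}_{ij}=\frac{\lambda_{ext}^2}{N_{ext}}.
\]
There are two architectures.
\begin{enumerate}
\item[1)] \emph{All-to-All.} The entries are Gaussian, $K=N$ and $K_{ext}=N_{ext}$.
\item[2)] \emph{Sparse.} Here $1\le K\le N$, and $G_{ij}$ equals $-g/\sqrt K$ with probability $K/N$ and zero otherwise. Thus $\lambda^2=g^2(1-K/N)$. Likewise, $G^{ext}_{ij}$ equals $g_{ext}/\sqrt{K_{ext}}$ with probability $K_{ext}/N_{ext}$ and zero otherwise.
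\end{enumerate}
The parameters of the connections may depend on $N$. We assume throughout that $g\ge0$, $g_{ext}>0$ and $\lambda_{ext}$ are bounded, and that
\begin{equation}\label{sub}
\lambda\le\rho\quad\text{for a constant }\rho\in(0,1).
\end{equation}
We abbreviate
\[
\gamma=g\sqrt K,\qquad a=1+\gamma,\qquad s=\sqrt{1-\lambda^2},\qquad
\alpha=\frac{K_{ext}}{N_{ext}}\,g_{ext}^2,\qquad \beta=\lambda_{ext}^2 .
\]

The network is \emph{stable} if every eigenvalue of $G$ has real part less than one. It then has a stationary state. An overline denotes the average over the noise in that state, $\Delta\bx=\bx-\overline\bx$, and angular brackets denote the average over $G_{ext}$. The mean activity and the spatial variance are
\[
M=\frac1N\sum_i\langle\overline{x_i}\rangle,\qquad
S=\frac1N\sum_i\langle\overline{x_i}^{\,2}\rangle-M^2 .
\]
With $Q_{ij}(t)=\langle\overline{\Delta x_i(t)\Delta x_j(0)}\rangle$, the mean temporal variance, covariance and correlation are
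\[
V=\frac1N\Tr Q(0),\qquad C(t)=\frac1{N(N-1)}\sum_{i\ne j}Q_{ij}(t),\qquad R=\frac{C(0)}{V}.
\]
Thus $R$ is a ratio of means, as in the calculation of \cite{bw}. The covariance of the activity integrated over a long window is, up to a normalization that cancels in the correlation, $Q_y=\int_{-\infty}^{\infty}Q(t)\,dt$. We write $V_y$ and $C_y$ for its mean diagonal and mean off-diagonal entries, and $R_y=C_y/V_y$.

These statistics are functions of $G$. We write $o(1)$ for a quantity that tends to zero in probability as $N\to\infty$, and $X\sim Y$ for $X=(1+o(1))Y$. A term $O(Y)$ is bounded by a constant times $Y$ with probability tending to one.

\section*{Results}

The following theorem collects the formulas of \cite{bw}, with error terms. Appendix 1 reduces it to a statement about matrices with zero mean, which is proved in Appendix 2.

\begin{theorem}\label{main}
In both architectures, under the assumptions of Methods, the network is stable with probability tending to one as $N\to\infty$. The mean activity and spatial variance satisfy
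\begin{equation}\label{MS}
M\sim\frac{g_{ext}\sqrt{K_{ext}}}{a}\,\mu,\qquad
S=\frac{\lambda^2M^2+\beta\mu^2}{1-\lambda^2}+o(M^2+\beta\mu^2).
\end{equation}
With $\xi=\bigl[1-\lambda^2/(1+as)\bigr]^{-1}$, and uniformly in $t$,
\begin{align}
V&\sim\frac{\sigma^2}{2}\left[\frac{\alpha\xi}{a}+\frac\beta s\right],\label{V}\\
C(t)&=\frac{\sigma^2\alpha}{2a}\left(e^{-a|t|}+o(1)\right)+O(V/N),\label{C}\\
R&=\frac{1+o(1)}{\xi+\beta a/(\alpha s)}+O(1/N).\label{R}
\end{align}
For the integrated activity,
\begin{align}
V_y&\sim\frac{\sigma^2}{s^2}\left[\frac{\alpha}{a^2}+\beta\right],\label{Vy}\\
C_y&=\sigma^2\left[\frac{\alpha}{a^2}\bigl(1+o(1)\bigr)-\frac{\beta}{Ns^2}\Bigl(1-\frac1{a^2}+o(1)\Bigr)\right].\label{Cy}
\end{align}
\end{theorem}

The formulas describe a typical realization of $G$. They also give the averages over $G$ considered in \cite{bw}, once we condition on a suitable event of probability tending to one. Indeed, convergence in probability provides such an event on which the network is stable and all the errors are uniformly small. Some conditioning is necessary, since a finite Gaussian network with $\lambda>0$ is unstable with positive probability.

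To read off the decorrelation, let $K\to\infty$ with $g$, $\alpha$ and $\beta$ bounded away from zero. Then $\xi\to1$, and Eqs.~(\ref{C})--(\ref{Cy}) give
\begin{equation}\label{scaling}
R\sim\frac{\alpha s}{\beta g\sqrt K},\qquad
\frac{C(t)}{C(0)}=e^{-a|t|}+o(1),\qquad
R_y=\frac{\alpha s^2}{\beta a^2}\bigl(1+o(1)\bigr)-\frac{1+o(1)}{N}.
\end{equation}
Both the height and the width of the cross-correlation are therefore of order $K^{-1/2}$, and $R_y=O(K^{-1})$. Inhibition and heterogeneous input are both needed. If instead $g=0$, Eq.~(\ref{R}) gives $R=\alpha s/(\alpha+\beta)+o(1)$. If instead $\beta=0$, it gives $R=1/\xi+o(1)$, which tends to one.

\subsection*{Excitatory and inhibitory neurons}

Bernacchia and Wang also let the statistics of a connection depend on the presynaptic neuron. This case follows by the same proof (end of Appendix 2).

\begin{theorem}\label{EI}
Let the independent entries $G_{ij}$ have mean $-g_j\sqrt K/N$ and variance $\lambda_j^2/N$, where $g_j$ and $\lambda_j$ are bounded and $g_j$ may have either sign. Suppose that they are Gaussian with $K=N$, or sparse with strengths $-g_j/\sqrt K$ and $K\to\infty$. Put
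\[
g=\frac1N\sum_jg_j,\qquad \lambda^2=\frac1N\sum_j\lambda_j^2,\qquad \nu=\frac1N\sum_j\Bigl(\frac{g_j}{g}-1\Bigr)^2 .
\]
Assume Eq.~(\ref{sub}), and that $g$ is positive and bounded away from zero. Then Theorem \ref{main} holds with one change: in Eq.~(\ref{Cy}), $1-1/a^2$ becomes $1-(1+\gamma^2\nu)/a^2$.
\end{theorem}

In \cite{bw} all the formulas are stated to carry over unchanged. Theorem \ref{EI} confirms this, except for the integrated covariance and correlation. In Eq.~(\ref{scaling}), the term $-1/N$ must be replaced by $-(1-\nu)/N$.

\section*{Discussion}

The proof is short mainly because the mean inhibition is never expanded. In \cite{bw}, matrices of ones are inserted at every position in products of random matrices. The resulting diagrams are classified, and seven series are summed and analytically continued. Here the mean enters through one identity, Eq.~(\ref{rankone}), which is valid at any strength of inhibition. What remains is a geometric series and integrals of rational functions. Lemma \ref{tail} then supplies the control of the remainder, and with it the eigenvalue bound that \cite{bw} quotes from the literature.

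The proof also explains the three scaling laws together. At frequency $\omega$, the population responds to common input with gain close to $1/(a+i\omega)$, as a single neuron with leak $a$ would. The autocovariance of such a neuron is proportional to $e^{-a|t|}/2a$, which has height $1/2a$, width $1/a$ and area $1/a^2$. The heterogeneous part of the input is spread over $N$ directions, and a feedback of rank one has almost no effect on it. That part keeps the variance of order one.

Our statements concern the linear model below the instability, and we give no rate of convergence. We do not treat the questions that \cite{bw} examines by simulation, such as the spiking network, or the agreement between $R$ and the average of the pairwise Pearson coefficients.

\section*{Appendix 1: Statistics of the network activity}

Let $\one$ be a vector of ones, and let $\bu=\one/\sqrt N\in\mathbb R^N$. We denote the conjugate transpose by $\dagger$ and the Euclidean norm by $|\cdot|$. Separate the mean connectivity from the disorder:
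\[
G=W-\gamma\,\bu\bu^\dagger,\qquad \E W=0 .
\]
For an $N\times N$ matrix $X$, the symbol $\|X\|$ stands for any one of the three seminorms
\begin{equation}\label{norms}
|X\bu|,\qquad |\bu^\dagger X|,\qquad \|X\|_F=\bigl(N^{-1}\Tr X^\dagger X\bigr)^{1/2}.
\end{equation}
All that we need about $W$ is the following.

\begin{proposition}\label{res}
With probability tending to one, $F(z)=(I-zW)^{-1}$ exists for all complex $|z|\le1$. Uniformly on this disc,
\[
\bu^\dagger F(z)\bu\sim1,\qquad \|F(z)\|^2\sim\frac1{1-\lambda^2|z|^2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Stability and response.} For $\operatorname{Re}\zeta\ge1$, put $F=F(1/\zeta)$ and $f=\bu^\dagger F\bu$. Since $\gamma\ge0$, we have $|\zeta+\gamma|\ge\gamma$. Hence
\[
\left|\frac{\zeta+\gamma f}{\zeta+\gamma}-1\right|\le|f-1|=o(1),
\]
uniformly in $\zeta$ and however large $\gamma$ is. In particular, with probability tending to one, $\zeta+\gamma f$ never vanishes. From $(\zeta I-G)F=\zeta I+\gamma\bu\bu^\dagger F$ we then see that $\zeta I-G$ has the inverse $H$ given by the Sherman--Morrison formula:
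\begin{equation}\label{rankone}
\zeta H=F-\frac{\gamma\,F\bu\,\bu^\dagger F}{\zeta+\gamma f},\qquad\text{so that}\qquad
H\bu=\frac{F\bu}{\zeta+\gamma f},\quad \bu^\dagger H=\frac{\bu^\dagger F}{\zeta+\gamma f}.
\end{equation}
This proves stability. The rank-one term is negligible in the third seminorm, because
\[
\|\zeta H-F\|_F=\frac{\gamma\,|F\bu|\,|\bu^\dagger F|}{\sqrt N\,|\zeta+\gamma f|}=O(N^{-1/2}).
\]
Now set $\zeta=1+i\omega$, so that $|\zeta|^2-\lambda^2=s^2+\omega^2$. Proposition \ref{res} gives, uniformly in $\omega\in\mathbb R$,
\begin{equation}\label{gains}
\begin{gathered}
\bu^\dagger H\bu\sim\frac1{a+i\omega},\qquad \|H\|_F^2\sim\frac1{s^2+\omega^2},\\
|H\bu|^2\sim|\bu^\dagger H|^2\sim L(\omega):=\frac{1+\omega^2}{(a^2+\omega^2)(s^2+\omega^2)} .
\end{gathered}
\end{equation}

\emph{Mean activity and spatial variance.} We have $\overline\bx=\mu HG_{ext}\one$, with $H$ taken at $\omega=0$. The components of $G_{ext}\one$ are independent, with mean $g_{ext}\sqrt{K_{ext}}$ and variance $\beta$. Therefore
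\[
M=\mu g_{ext}\sqrt{K_{ext}}\;\bu^\dagger H\bu,\qquad
S+M^2=\mu^2\left(g_{ext}^2K_{ext}|H\bu|^2+\beta\|H\|_F^2\right).
\]
By Eq.~(\ref{gains}), $M$ is as claimed and $S+M^2\sim(M^2+\beta\mu^2)/s^2$. This proves Eq.~(\ref{MS}).

\emph{Temporal variance, covariance and correlation.} The transfer function of Eq.~(\ref{model}) is $HG_{ext}$, and $\langle G_{ext}G_{ext}^\dagger\rangle=\alpha N\bu\bu^\dagger+\beta I$. Thus
\[
Q(t)=\int_{-\infty}^\infty e^{i\omega t}\,\Sigma(\omega)\,\frac{d\omega}{2\pi},\qquad
\Sigma(\omega)=\sigma^2H\bigl(\alpha N\bu\bu^\dagger+\beta I\bigr)H^\dagger .
\]
Let $\Phi$ be the mean of the diagonal entries of $\Sigma$, and $\Psi$ the mean of all its entries. By Eq.~(\ref{gains}),
\begin{align*}
\Phi&=\sigma^2\left[\alpha|H\bu|^2+\beta\|H\|_F^2\right]\sim\sigma^2\left[\alpha L+\frac{\beta}{s^2+\omega^2}\right],\\
\Psi&=\sigma^2\left[\alpha|\bu^\dagger H\bu|^2+\frac\beta N|\bu^\dagger H|^2\right]\sim\sigma^2\left[\frac{\alpha}{a^2+\omega^2}+\frac{\beta L}{N}\right].
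\end{align*}
The mean off-diagonal entry of $\Sigma$ is exactly
\begin{equation}\label{off}
\frac{N}{N-1}\Bigl(\Psi-\frac\Phi N\Bigr).
\end{equation}
The relative errors are uniform in $\omega$, so we may integrate. For $c>0$ we have $\int e^{i\omega t}(c^2+\omega^2)^{-1}d\omega/2\pi=e^{-c|t|}/2c$, and consequently
\[
\int L\,\frac{d\omega}{2\pi}
=\int\frac1{a^2+\omega^2}\Bigl(1+\frac{\lambda^2}{s^2+\omega^2}\Bigr)\frac{d\omega}{2\pi}
=\frac1{2a}\Bigl(1+\frac{\lambda^2}{s(a+s)}\Bigr)=\frac{\xi}{2a}.
\]
The last step uses $s(a+s)=1+as-\lambda^2$. Integrating $\Phi$ now gives Eq.~(\ref{V}). Since $L\le1/(s^2+\omega^2)$, the terms $\sigma^2\beta L/N$ and $\Phi/N$ have integral $O(V/N)$. The Fourier transform of Eq.~(\ref{off}) therefore gives Eq.~(\ref{C}), and division by $V$ gives Eq.~(\ref{R}).

\emph{Integrated activity.} We have $Q_y=\Sigma(0)$ and $L(0)=1/(as)^2$. Evaluating $\Phi$ and Eq.~(\ref{off}) at $\omega=0$ gives Eqs.~(\ref{Vy}) and (\ref{Cy}).
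\end{proof}

\section*{Appendix 2: Powers of the centered random matrix}

We prove Proposition \ref{res} from the series $F=\sum_kz^kW^k$. Lemma \ref{orth} shows that its terms are nearly orthogonal, and Lemma \ref{tail} bounds its tail.

The entries of $W$ are independent, with mean zero and variance $\lambda^2/N$. The only further property that we use is
\begin{equation}\label{mom}
|\E W_{ij}^m|\le\rho^m/N\qquad\text{for each fixed $m\ge1$ and all large $N$.}
\end{equation}
In the Gaussian case this holds because the moments with $m\ge3$ are $O(N^{-3/2})$. In the sparse case it follows from $|W_{ij}|\le\rho$. Indeed, $|W_{ij}|\le g(1-K/N)\le\lambda$ if $1\le K\le N/2$, and $|W_{ij}|\le g\sqrt{2/N}$ if $K>N/2$.

Write $(X,Y)$ for the inner product associated with any one of the seminorms in Eq.~(\ref{norms}).

\begin{lemma}\label{orth}
For fixed $k,l\ge0$, we have $(W^k,W^l)=\lambda^{2k}\delta_{kl}+o(1)$. For fixed $k\ge1$ and all large $N$, we have $\E|\Tr W^k|\le2k\rho^k$.
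\end{lemma}

\begin{proof}
For a walk $p=(i_0,\dots,i_k)$, put $W_p=W_{i_0i_1}\cdots W_{i_{k-1}i_k}$. Group the tuples of walks of given lengths by their \emph{pattern}, that is, by which of their indices coincide. The number of patterns is bounded independently of $N$. Suppose that a pattern has $v$ distinct vertices, $e$ distinct directed edges and $n$ steps in total. It contains at most $N^v$ tuples. By Eq.~(\ref{mom}), the expected products of their weights add up, in absolute value, to at most
\begin{equation}\label{count}
\rho^{\,n}N^{v-e}.
\end{equation}

The quantity $N(W^k,W^l)$ is the sum of $W_pW_q$ over walks of lengths $k$ and $l$ that share their first vertex, their last vertex, or both, according to the seminorm. The graph of such a pair is connected, so $v\le e+1$. Patterns with $v\le e$ contribute $O(1)$ to the mean. If $v=e+1$, the graph is a tree and has no directed cycle, so neither walk revisits a vertex. An edge used only once makes the expectation vanish, so only $p=q$ contributes. There are $N(N-1)\cdots(N-k)$ such walks, each contributing $(\lambda^2/N)^k$. The mean of $N(W^k,W^l)$ is thus $N\lambda^{2k}\delta_{kl}+O(1)$.

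Two terms $W_pW_q$ and $W_{p'}W_{q'}$ are independent unless they share an edge. If they do share one, the four walks form a connected graph, so $v\le e+1$, and the covariance is $O(N^{-e})$ by Eq.~(\ref{mom}). The variance of $N(W^k,W^l)$ is therefore $O(N)$. Chebyshev's inequality gives the first claim.

Next, $(\Tr W^k)^2$ is the sum of $W_pW_q$ over pairs of closed walks of length $k$. Every vertex has an outgoing edge, so $v\le e$. If $v=e$, this edge is unique, and each walk goes round a single cycle. The pattern is then determined by the length of the first cycle, together with either the starting point of $q$ on it or the length of a second, disjoint cycle. There are at most $2k^2$ such patterns. By Eq.~(\ref{count}), $\E(\Tr W^k)^2\le2k^2\rho^{2k}+O(1/N)$, which gives the second claim.
\end{proof}

\begin{lemma}\label{tail}
Fix $1<r<1/\rho$ and $\varepsilon>0$. There is a constant $B$ such that, for all large $N$, with probability at least $1-\varepsilon$,
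\[
\|W^k\|\le Br^{-k}\qquad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{proof}
Cramer's rule gives $F=A/D$ wherever $D\neq0$, with the polynomials
\[
D(z)=\det(I-zW)=\sum_kd_kz^k,\qquad A(z)=\operatorname{adj}(I-zW)=\sum_kA_kz^k .
\]
We will bound $A$ from above and $D$ from below. Expanding the determinants gives
\[
d_k=\sum_{|U|=k}\ \sum_{\pi}\pm\prod_{n\in U}W_{n\pi(n)},\qquad
(A_k)_{ij}=\sum_{\substack{|U|=k+1\\ i,j\in U}}\ \sum_{\pi:\,\pi(j)=i}\pm\prod_{n\in U\setminus\{j\}}W_{n\pi(n)},
\]
where $U\subset\{1,\dots,N\}$ and $\pi$ is a permutation of $U$. Each monomial is a product of $k$ distinct entries of $W$. Different monomials are therefore orthogonal, and each has mean square $(\lambda^2/N)^k$.

There are $\binom Nk k!\le N^k$ monomials in $d_k$, all different. A monomial of $(A_k)_{ij}$ uses the rows $U\setminus\{j\}$ and the columns $U\setminus\{i\}$ of $W$. Together with either $i$ or $j$, it determines $U$, $\pi$ and the other index. So no monomial occurs twice in a row or in a column of $A_k$, and the three seminorms of $A_k$ have the same mean square. Each row contains $\binom{N-1}{k}(k+1)!\le(k+1)N^k$ monomials. Hence, for \emph{all} $k$ and $N$,
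\begin{equation}\label{cramer}
\E d_k^2\le\lambda^{2k},\qquad \E\|A_k\|^2\le(k+1)\lambda^{2k}.
\end{equation}

Fix $\theta$ with $r<\theta<1/\rho$, and define
\[
h_m(z)=\sum_{k=1}^m\frac{\Tr W^k}{k}z^k,\qquad
Z_m=\sum_{k\ge0}\bigl(|d_k|+\|A_k\|\bigr)\theta^k+\sum_{k=1}^m\frac{|\Tr W^k|}{k}\theta^k .
\]
By Eq.~(\ref{cramer}) and Lemma \ref{orth}, for each fixed $m$ and all large $N$,
\[
\E Z_m\le c:=\sum_{k\ge0}\bigl(3+\sqrt{k+1}\,\bigr)(\rho\theta)^k<\infty .
\]
The constant $c$ does not depend on $m$. We may therefore put $b=c/\varepsilon$ first, and then choose $m$ so that $(1+be^b)(r/\theta)^{m+1}\le1/2$. By Markov's inequality, $Z_m\le b$ with probability at least $1-\varepsilon$. On that event, $|D|$, $\|A\|$ and $|h_m|$ are at most $b$ on the disc $|z|\le\theta$.

Near the origin, $\log D(z)=-\sum_{k\ge1}z^k\Tr W^k/k$. The entire function $De^{h_m}-1$ thus has a zero of order at least $m+1$ there. The Schwarz lemma gives
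\[
|De^{h_m}-1|\le(1+be^b)(r/\theta)^{m+1}\le\tfrac12\qquad\text{for }|z|\le r.
\]
On this disc, then, $|D|\ge e^{-b}/2$, and $F$ is analytic with $\|F\|\le B:=2be^b$. The Taylor coefficients of $F$ are the powers $W^k$, so Cauchy's estimate completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{res}]
With probability at least $1-3\varepsilon$, the bound of Lemma \ref{tail} holds in all three seminorms. Since $\|\cdot\|_F$ is a norm, $\sum_kz^kW^k$ then converges for $|z|\le1$, and its sum is $F(z)$. The partial sum $F_n$ over $k\le n$ satisfies $\|F-F_n\|\le Br^{-n}/(r-1)$. For fixed $n$, Lemma \ref{orth} gives, uniformly in $|z|\le1$,
\[
\bu^\dagger F_n\bu=1+o(1),\qquad \|F_n\|^2=\sum_{k\le n}|\lambda z|^{2k}+o(1).
\]
Here we used that $\bu^\dagger F_n\bu=(I,F_n)$ for the first inner product. Let $N\to\infty$, then $n\to\infty$, and then $\varepsilon\to0$.
\end{proof}

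The proof of Theorem \ref{main} is now complete. It remains to let the connections depend on the presynaptic neuron.

\begin{proof}[Proof of Theorem \ref{EI}]
For fixed $m\ge2$ and large $N$, we now have $|\E W_{ij}^m|\le\rho^{m-2}\lambda_j^2/N$. Every pattern still contributes $O(N^{v-e})$. The value of the constant mattered only for walks without repeated vertices, for disjoint cycles, and for the monomials of $d_k$ and of a row of $A_k$. In each of these cases, the distinct entries of $W$ lie in distinct columns. Summing over a column index gives the factor $\sum_j\lambda_j^2/N=\lambda^2$. Requiring the indices to be distinct can only decrease the sums, and it changes the sum over walks by $O(1)$. Both lemmas and Proposition \ref{res} therefore remain true.

Let $\bb$ be a deterministic real vector with entries $O(N^{-1/2})$. In Lemma \ref{orth}, attach the bounded weight $\sqrt N\,b_{i_0}$ to the first vertex of one or both walks. The same count gives
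\[
\bb^\dagger W^k\bu=\delta_{k0}\,\bb^\dagger\bu+o(1),\qquad
\bb^\dagger W^k(W^l)^\dagger\bb=\delta_{kl}\lambda^{2k}|\bb|^2+o(1).
\]
Orthogonality within each column of $A_k$ gives $\E|\bb^\dagger A_k|^2\le(k+1)\lambda^{2k}|\bb|^2$, so Lemma \ref{tail} also applies to the seminorm $|\bb^\dagger X|$. Summing the series as before, we obtain, uniformly in $|z|\le1$,
\begin{equation}\label{weighted}
\bb^\dagger F\bu=\bb^\dagger\bu+o(1),\qquad |\bb^\dagger F|^2=\frac{|\bb|^2}{1-\lambda^2|z|^2}+o(1).
\end{equation}

Now $G=W-\gamma\bu(\bu+\bw)^\dagger$, where $w_j=(g_j/g-1)/\sqrt N$. Thus $\bw^\dagger\bu=0$ and $|\bw|^2=\nu$. With $f=(\bu+\bw)^\dagger F\bu\sim1$, Eq.~(\ref{rankone}) becomes
\[
\zeta H=F-\frac{\gamma\,F\bu\,(\bu+\bw)^\dagger F}{\zeta+\gamma f},\qquad H\bu=\frac{F\bu}{\zeta+\gamma f}.
\]
Stability follows as before, and so do the estimates in Eq.~(\ref{gains}), except that of $|\bu^\dagger H|^2$. This quantity is still $O(1/(1+\omega^2))$, which suffices for Eqs.~(\ref{C}) and (\ref{R}). Its value is needed only in Eq.~(\ref{Cy}), at $\omega=0$. There $\bu^\dagger H$ differs from $a^{-1}(\bu-\gamma\bw)^\dagger F$ by a vector of norm $o(1)$. By Eq.~(\ref{weighted}),
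\[
|\bu^\dagger H|^2=\frac{1+\gamma^2\nu}{a^2s^2}+o(1),
\]
which gives the stated change.
\end{proof}

\end{document}
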